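\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}

\title{How to check that a make take fees contract is optimal?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Baldacci, Jusselin and Rosenbaum on the optimal contract between an options exchange and its market maker. The setting is theirs: exponential utilities and order intensities, constant deltas, an inventory limit and a sufficiently large bound on the quotes. First, a pathwise identity writes the joint gain of the two parties as a constant plus a combination of three log-likelihood ratios. The theorem then follows from $e^x\geq 1+x$ after one change of probability. A first-order condition shows, without any representation theorem, that no accepted admissible contract does better under a best response of the market maker. We also correct a constant in the original statement and give an explicit sufficient size for the bound on the quotes.
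\end{abstract}

\section{Introduction}

An exchange that lists options needs someone to quote them. It cannot impose the prices of its market maker, but it can reward executed orders, and it then has to decide which rewards serve it best. In a market of the type introduced in \cite{AS}, this question is answered for one asset by El Euch, Mastrolia, Rosenbaum and Touzi \cite{EMRT}, and for several market makers in \cite{BPR}. Baldacci, Jusselin and Rosenbaum treat a family of options with constant deltas. Their main theorem \cite[Theorem 3.5]{BJR} expresses the optimal incentives through a linear equation in time and aggregated inventory.

The proofs known to us follow the route opened in \cite{HM,San}. Dynamic programming, the Doob--Meyer decomposition and martingale representation put every contract in a standard form. One then writes the Hamilton--Jacobi--Bellman (HJB) equation of the exchange, maximizes its Hamiltonian, and linearizes the result by the transformation of \cite{GLF}. A verification argument concludes. It requires a uniform integrability lemma, which \cite{BJR} takes from \cite{EMRT}.

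In this article we replace this route by an identity. Along any path and for any quotes, the joint gain of the two parties equals a constant plus three log-likelihood terms. The optimal contract gives the first term to the market maker and the second to the exchange, while the optimal quotes cancel the third. Convexity shows that this cannot be improved, provided that the bound on the quotes is large enough. Competing contracts enter through a single inequality, in the direction that a positive local martingale always satisfies. This is why uniform integrability plays no role. For a general admissible contract with a best response, the same inequality is a consequence of the market maker's first-order condition.

Several ingredients have earlier sources. The candidate contract and the linear equation come from \cite{BJR,EMRT}, as does the computation \eqref{eq:agent} below. Absorbing a stochastic exponential into the probability is a familiar device with exponential utilities, see \cite{CPT}, and the link between divergence costs and linear Bellman equations is developed in \cite{DT}. Closest in spirit is the solution of the first-best problem by the reverse H\"older inequality in \cite{MR}, where there is no incentive constraint. The first-order approach is classical, see \cite{SS}. The probability weighted by marginal utility that we use for it appears in \cite{LZ}, where the ratio $m$ of \eqref{eq:response} is obtained for stationary fill rates under a constant rebate. Other recent simplifications concern different models: \cite{HT} reduces Brownian contracting problems to one backward equation, and \cite{EN} avoids martingale representation in discrete time. To our knowledge, the identity of Lemma \ref{lem:identity} and its use for this problem are new.

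Section \ref{sec:model} presents the model and the results. Complete proofs are in the Appendix. They rely on Girsanov's theorem and elementary facts on stochastic exponentials, and on no result of \cite{BJR} or \cite{EMRT}.

\section{Optimal incentives of the exchange}\label{sec:model}

We recall the model of \cite[Section 3]{BJR} with lighter notation, and then state the results.

\subsection{The market}

Trading takes place on $[0,T]$. The underlying follows $\dd S_t=\sigma\,\dd W_t$, with $\sigma>0$ and $W$ a Brownian motion. The listed options form a finite set $\mathcal K$, and their prices satisfy $\dd C^k_t=\Delta^k\dd S_t$ with constants $\Delta^k\in[0,1]$.

We label a quote by $j=(k,\phi)$, where $\phi=1$ for the ask and $\phi=-1$ for the bid. The process $N^j$ counts the trades on quote $j$, and no two trades are simultaneous. The inventory in option $k$ and the aggregated inventory are
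\[
Q^k=N^{(k,-1)}-N^{(k,1)},\qquad \Qc=\sum_k\Delta^kQ^k=\sum_j\epsilon_jN^j,\qquad\text{where }\epsilon_j=-\phi\Delta^k.
\]
The market maker chooses the distances $\delta=(\delta^j)_j$ between his quotes and the option prices. The set $\Ac$ of his controls consists of the predictable processes with $|\delta^j|\leq\delta_\infty$. Under the probability $\P^\delta$ associated with $\delta$, the intensity of $N^j$ is
\[
\lambda^j_t=\lambda_j(\delta^j_t,\Qc_{t-}),\qquad \lambda_j(x,q)=Ae^{-b(x+f_j)}\one_{\{\phi q>-\bar q\}},\qquad b=C/\sigma.
\]
Here $A$ and $C$ are positive constants, $f_j$ is a fee and $\bar q\in\mathbb N$ is the inventory limit. In particular $|\Qc|\leq\bar q+1$, and the intensities are bounded uniformly in $\delta$.

For predictable processes $\alpha$ and $r=(r^j)_j$ with $r^j>0$, we write
\[
\ell^\delta(\alpha,r)=\int_0^T\Big(\alpha_t\,\dd S_t-\frac{\sigma^2}{2}\alpha_t^2\,\dd t\Big)+\sum_j\int_0^T\Big(\log r^j_t\,\dd N^j_t-(r^j_t-1)\lambda^j_t\,\dd t\Big).
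\]
This is the log-likelihood ratio for adding the drift $\sigma^2\alpha$ to $S$ and multiplying $\lambda^j$ by $r^j$, see Appendix \ref{app:basis}.

\subsection{Market maker's problem and standard contracts}

A contract is an $\mathcal F_T$-measurable payment $\xi$ to the market maker. Let $\gamma>0$ and $\eta>0$ be the risk aversions of the market maker and of the exchange. We call $\xi$ \emph{admissible} if, for some $\gamma'>\gamma$ and $\eta'>\eta$,
\[
\sup_{\delta\in\Ac}\E^\delta\big[e^{-\gamma'\xi}+e^{\eta'\xi}\big]<\infty .
\]
The market maker solves
\[
V_{\rm MM}(\xi)=\sup_{\delta\in\Ac}\E^\delta\big[-e^{-\gamma(\xi+PL^\delta)}\big],\qquad PL^\delta=\sum_j\int_0^T\delta^j_t\,\dd N^j_t+\int_0^T\Qc_t\,\dd S_t .
\]
A maximizer is called a \emph{best response}. The contract is \emph{accepted} if $V_{\rm MM}(\xi)\geq R$, for a given $R<0$. We set
\[
\hat Y_0=-\gamma^{-1}\log(-R),\qquad M=e^{-\gamma(\xi+PL^\delta-\hat Y_0)},
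\]
so that the control $\delta$ yields the utility $R\,\E^\delta[M]$.

The standard contracts are built from
\[
h(x,z,q)=\frac1\gamma\sum_j\big(1-e^{-\gamma(z^j+x^j)}\big)\lambda_j(x^j,q),\qquad H(z,q)=\max_{x:\,|x^j|\leq\delta_\infty}h(x,z,q).
\]
Differentiating in $x^j$ shows that the maximum is reached at
\begin{equation}\label{eq:response}
\hat\delta^j(z)=(-\delta_\infty)\vee(d-z^j)\wedge\delta_\infty,\qquad\text{where } m=\frac{b}{b+\gamma},\quad d=-\frac{\log m}{\gamma}.
\end{equation}
For a predictable process $Z=(Z^j,Z^{C^k})_{j,k}$, put $\zeta=\Qc+\sum_k\Delta^kZ^{C^k}$ and
\[
Y^Z_t=\hat Y_0+\int_0^t\Big(\sum_jZ^j_s\,\dd N^j_s+\sum_kZ^{C^k}_s\dd C^k_s+\Big(\frac{\gamma\sigma^2}{2}\zeta_s^2-H(Z_s,\Qc_s)\Big)\dd s\Big).
\]
Let $\Zc$ be the set of $Z$ for which these integrals exist, $Y^Z_T$ is admissible, and $\E^\delta[e^{-\gamma'Y^Z_t}]$ is bounded in $(t,\delta)$ for some $\gamma'>\gamma$. For $\xi=Y^Z_T$ and any $\delta\in\Ac$, substitution in the definition of $M$ gives
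\begin{equation}\label{eq:agent}
\log M=\ell^\delta\big(-\gamma\zeta,\,e^{-\gamma(Z+\delta)}\big)+\gamma\int_0^T\big(H(Z_t,\Qc_t)-h(\delta_t,Z_t,\Qc_t)\big)\dd t ,
\end{equation}
where $e^{-\gamma(Z+\delta)}$ has components $e^{-\gamma(Z^j+\delta^j)}$. The last integrand is non-negative, and it vanishes for $\delta=\hat\delta(Z)$.

\subsection{The exchange's problem and its solution}

\subsubsection{The objective}

The exchange values a trade on quote $j$ at $c_j\geq0$. It also penalizes, with a weight $\omega\in[0,1)$, the excess of the quote over a target $\bar\delta_j$. Its gain is
\[
X=\sum_j\int_0^T\big(c_j-\omega(\delta^j_t-\bar\delta_j)\big)\dd N^j_t-\xi .
\]
The main theorem of \cite{BJR} solves the problem
\begin{equation}\label{eq:reduced}
V_0^E=\sup_{Z\in\Zc}\E^{\delta}\big[-e^{-\eta X}\big],\qquad\text{with }\xi=Y_T^Z\text{ and }\delta=\hat\delta(Z).
\end{equation}

\subsubsection{A likelihood approach to the exchange's problem}

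We need the constants
\begin{gather*}
\kappa=\frac{\gamma\eta}{\gamma+\eta},\qquad \beta=\frac{1-\omega}{b},\qquad \theta=\frac{1+\eta(1-m)/\gamma}{1+\eta\beta},\\
g=-\frac{\log m}{\gamma}-\frac{\log\theta}{\eta},\qquad s_j=\frac{g-c_j-\omega\bar\delta_j}{1-\omega}.
\end{gather*}
With $\tilde C=\kappa\sigma^2/(2\beta)$ and $\hat C_j=\theta Ae^{-b(s_j+f_j)}$, consider on $[0,T]\times\R$ the linear equation
\begin{equation}\label{eq:linear}
\partial_tu(t,q)-\tilde Cq^2u(t,q)+\sum_j\hat C_j\,u(t,q+\epsilon_j)\one_{\{\phi q>-\bar q\}}=0,\qquad u(T,\cdot)=1 .
\end{equation}

\begin{lemma}\label{lem:linear}
Equation \eqref{eq:linear} has exactly one locally bounded Borel solution $u$ of class $C^1$ in $t$. If $\rho\geq\bar q+1$ and $|q|\leq\rho$, then $e^{-\tilde C\rho^2T}\leq u(t,q)\leq e^{T\sum_j\hat C_j}$.
\end{lemma}

The candidate quotes and the candidate certainty equivalent of the exchange are
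\[
\delta^{\star j}(t,q)=s_j-\frac1b\log\frac{u(t,q+\epsilon_j)}{u(t,q)},\qquad x^\star=\beta\log u(0,0)-\hat Y_0 .
\]
We write $\delta^{\star j}_t=\delta^{\star j}(t,\Qc_{t-})$. Let $\|\delta^\star\|$ be the supremum of $|\delta^{\star j}(t,q)|$ over $j$, $t$ and $|q|\leq\bar q+1$. It is finite by Lemma \ref{lem:linear}, and it does not depend on $\delta_\infty$.

The proof rests on the next identity. For a constant $r>0$, we abbreviate $\ell_r=\ell^\delta(-\kappa\Qc_-,r)$, all components of the second argument being equal to $r$.

\begin{lemma}\label{lem:identity}
Let $\xi$ be any contract and $\delta\in\Ac$. Set $D^j=b(\delta^j-\delta^{\star j})$ and
\[
J=\sum_j\int_0^T\Big(D^j_t\,\dd N^j_t-\big(e^{D^j_t}-1\big)\theta\lambda^j_t\,\dd t\Big).
\]
Then the joint gain is
\begin{equation}\label{eq:joint}
X+(\xi+PL^\delta)=\beta\log u(0,0)-\frac{\ell_m}{\gamma}-\frac{\ell_\theta}{\eta}+\beta J .
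\end{equation}
Equivalently,
\begin{equation}\label{eq:gain}
X-x^\star=\frac{\log M-\ell_m}{\gamma}-\frac{\ell_\theta}{\eta}+\beta J .
\end{equation}
\end{lemma}

As in \cite{BJR,EMRT}, the bound $\delta_\infty$ has to be large enough. The following size is sufficient.

\begin{assumption}\label{ass:bound}
With $\psi(x)=e^x-1-x$ and $\psi_0=\psi(\log(m/\theta))$,
\[
\delta_\infty\geq\|\delta^\star\|+\frac1b\Big(1+\frac{\psi_0}{\gamma\beta}\Big).
\]
\end{assumption}

\begin{theorem}[Baldacci, Jusselin and Rosenbaum]\label{thm:main}
Under Assumption \ref{ass:bound}, the supremum in \eqref{eq:reduced} equals $-e^{-\eta x^\star}$ and is attained at
\begin{equation}\label{eq:optimal}
Z^{\star j}_t=d-\delta^{\star j}(t,\Qc_{t-}),\qquad Z^{\star C^k}_t=-\frac{\gamma}{\gamma+\eta}Q^k_{t-}.
\end{equation}
\end{theorem}

To recover the formula printed in \cite{BJR}, set $U=-u^{-\eta\beta}$ and
\[
a=b+\eta(1-\omega),\qquad x_1^j=e^{-\eta(c_j+\omega(\bar\delta_j-d))},\qquad x_2=1+\eta(1-m)/\gamma .
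\]
Then $\theta=bx_2/a$ and $d-s_j=(a-b)^{-1}\log(\theta/x_1^j)$, so that
\[
Z^{\star j}_t=\frac1{a-b}\log\frac{b\,x_2\,U(t,\Qc_{t-})}{a\,x_1^j\,U(t,\Qc_{t-}+\epsilon_j)} .
\]

The same argument compares $\xi^\star=Y_T^{Z^\star}$ with general contracts.

\begin{theorem}\label{thm:all}
Under Assumption \ref{ass:bound}, the contract $\xi^\star$ is admissible and accepted, and $\delta^\star$ is a best response to it. If $\xi$ is any admissible accepted contract and $\delta$ is any best response to $\xi$, then $\E^\delta[-e^{-\eta X}]\leq-e^{-\eta x^\star}$.
\end{theorem}

Let us make three comments on these results.
\begin{itemize}
\item At the optimum, the market maker ends with $\hat Y_0-\ell_m/\gamma$ and the exchange with $x^\star-\ell_\theta/\eta$. Each utility is thus a constant times a probability density.
\item The upper bound in Theorem \ref{thm:main} does not use the moment conditions in the definition of $\Zc$. It holds as soon as $Y^Z$ is defined.
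\item Theorem \ref{thm:all} takes over the role of the representation lemma \cite[Lemma 3.3]{BJR}. We do not reprove that lemma, nor that every admissible contract has a best response. Neither fact is used here.
\end{itemize}

\begin{remark}\label{rem:corrections}\upshape
We have corrected the following points of \cite{BJR}.
\begin{enumerate}
\item[(i)] The coefficient printed in \cite[Appendix A.8]{BJR} must be multiplied by $Ax_1^j/x_2$ to give $\hat C_j$. The factor $A$ is missing there, and maximizing the Hamiltonian of that appendix gives $x_2/x_1^j$ the exponent $b/(a-b)$ instead of $a/(a-b)$. For one asset with $\omega=0$ and $c_j=f_j$, our $\hat C_j$ is the constant $C_1'$ of \cite{EMRT}.
\item[(ii)] As in \cite{EMRT}, the maximum defining $H$ is over admissible quotes, which is what \eqref{eq:response} requires, and $\hat Y_0$ contains the factor $\gamma^{-1}$.
\item[(iii)] The only largeness condition written out in \cite{BJR} is $|\delta^{\star j}|<\delta_\infty$. Under this condition alone the conclusion can fail, see Appendix \ref{app:margin}. Some margin above $\|\delta^\star\|$ is therefore needed. We do not claim that ours is the smallest.
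\end{enumerate}
\end{remark}

\subsection{Conclusion}

With exponential utilities and intensities and a large enough bound on the quotes, the optimality of the contract of \cite{BJR} comes down to \eqref{eq:joint} and convexity. The linear equation has one role: it makes the cost of deviating from $\delta^\star$ appear as the log-likelihood ratio $J$.

\appendix
\section{Appendix}

\subsection{Probability measures}\label{app:basis}

We work with the completed canonical filtration $(\mathcal F_t)$ of $(W,(N^j)_j)$. Under $\P^0$, the process $W$ is a Brownian motion and $N^j$ has intensity $\lambda_j(0,\Qc_{t-})$, inventory limit included. We define $\dd\P^\delta/\dd\P^0=\exp\ell^0(0,e^{-b\delta})$. These probabilities are all equivalent.

The variable $\exp\ell^\delta(\alpha,r)$ is the terminal value of the stochastic exponential of
\[
\int\alpha\,\dd S+\sum_j\int(r^j-1)(\dd N^j-\lambda^j\dd t).
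\]
We use two standard facts.
\begin{enumerate}
\item[(L1)] If $\int_0^T(\alpha_t^2+\sum_jr^j_t\lambda^j_t)\,\dd t<\infty$ almost surely, then $\E^\delta[\exp\ell^\delta(\alpha,r)]\leq1$. Indeed, a positive local martingale is a supermartingale.
\item[(L2)] If $\alpha$ and the $\log r^j$ are bounded, then $\E^\delta[\exp\ell^\delta(\alpha,r)]=1$, since the exponential is bounded in $L^2$ by Gronwall's lemma. By Girsanov's theorem \cite[Theorem III.3.11]{JS}, $N^j$ has intensity $r^j\lambda^j$ under the probability with this density.
\end{enumerate}
By (L1), $N^j_T$ and $\int_0^t\alpha\,\dd S$, for bounded $\alpha$, have exponential moments of every order, uniformly in $t$ and $\delta$.

\subsection{Proof of Lemma \ref{lem:linear}}

Fix $\rho\geq\bar q+1$. If $|q|\leq\rho$ and $\phi q>-\bar q$, then $|q+\epsilon_j|\leq\rho$. Hence
\[
Pv(q)=\tilde C(\rho^2-q^2)v(q)+\sum_j\hat C_j\,v(q+\epsilon_j)\one_{\{\phi q>-\bar q\}}
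\]
defines a positive operator on the bounded Borel functions on $[-\rho,\rho]$, with norm at most $\tilde C\rho^2+\sum_j\hat C_j$. On this interval, \eqref{eq:linear} reads $\partial_tu=\tilde C\rho^2u-Pu$. By iteration of the integrated equation, its only bounded solution is
\[
u(t,\cdot)=e^{-\tilde C\rho^2(T-t)}\sum_{n\geq0}\frac{(T-t)^n}{n!}P^n1 .
\]
The term $n=0$ gives the lower bound, and the norm of $P$ gives the upper bound. By uniqueness, the solutions obtained for different $\rho$ agree. \qed

\subsection{Proof of Lemma \ref{lem:identity}}

Let $w=\beta\log u$. By \eqref{eq:linear} and the definition of $\delta^\star$,
\begin{align*}
\partial_tw(t,q)&=\frac{\kappa\sigma^2}{2}q^2-\beta\theta\sum_j\lambda_j\big(\delta^{\star j}(t,q),q\big),\\
w(t,q+\epsilon_j)-w(t,q)&=(1-\omega)\big(s_j-\delta^{\star j}(t,q)\big).
\end{align*}
Along a path we have $\lambda_j(\delta^{\star j},\Qc_-)=e^{D^j}\lambda^j$ and $(1-\omega)(\delta^j-\delta^{\star j})=\beta D^j$. Adding up the increments of $w(t,\Qc_t)$, which ends at zero, gives
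\[
0=w(0,0)+\beta J+\frac{\kappa\sigma^2}{2}\int_0^T\Qc_t^2\,\dd t+\sum_j\int_0^T\Big((1-\omega)(s_j-\delta^j_t)\,\dd N^j_t-\beta\theta\lambda^j_t\,\dd t\Big).
\]
On the other hand, by the definition of $s_j$,
\[
X+\xi+PL^\delta=\int_0^T\Qc_t\,\dd S_t+\sum_j\int_0^T\big(g+(1-\omega)(\delta^j_t-s_j)\big)\dd N^j_t .
\]
The sum of these two equalities is
\[
X+\xi+PL^\delta=w(0,0)+\beta J+\int_0^T\Big(\Qc_t\,\dd S_t+\frac{\kappa\sigma^2}{2}\Qc_t^2\,\dd t+\sum_j\big(g\,\dd N^j_t-\beta\theta\lambda^j_t\,\dd t\big)\Big).
\]
The last integral equals $-\ell_m/\gamma-\ell_\theta/\eta$, because $\kappa$, $g$ and $\theta$ were chosen so that
\[
\frac\kappa\gamma+\frac\kappa\eta=1,\qquad g=-\frac{\log m}{\gamma}-\frac{\log\theta}{\eta},\qquad \beta\theta=\frac{1-m}{\gamma}+\frac{1-\theta}{\eta}.
\]
This proves \eqref{eq:joint}. Since $\xi+PL^\delta=\hat Y_0-\gamma^{-1}\log M$, we also get \eqref{eq:gain}. \qed

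\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

Given $\delta\in\Ac$, let $\chi^j=\one_{\{|\delta^j|<\delta_\infty\}}$. We split $\ell_\theta-\ell_m=\Lambda+B$, where
\[
\Lambda=\sum_j\int_0^T\chi^j_t\Big(\log\frac\theta m\,\dd N^j_t-(\theta-m)\lambda^j_t\,\dd t\Big)
\]
and $B$ is the same expression with $1-\chi^j$ in place of $\chi^j$.

\medskip\noindent\textbf{Step 1: The incentive constraint.} For $\xi=Y^Z_T$ and $\delta=\hat\delta(Z)$, we claim that
\begin{equation}\label{eq:key}
\E^\delta\big[Me^\Lambda\big]\leq1 .
\end{equation}
By \eqref{eq:agent}, $\log M=\ell^\delta(-\gamma\zeta,r)$ with $r^j=e^{-\gamma(Z^j+\delta^j)}$. By \eqref{eq:response}, $r^j=m$ wherever $\chi^j=1$. Adding $\Lambda$ simply replaces this value $m$ by $\theta$, so \eqref{eq:key} follows from (L1). The integrals required in (L1) are finite because $Y^Z$ is defined and $\sum_jr^j\lambda^j=\sum_j\lambda^j-\gamma H$.

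\medskip\noindent\textbf{Step 2: The upper bound.} We show that every pair $(\xi,\delta)$ satisfying \eqref{eq:key} has $\E^\delta[e^{-\eta(X-x^\star)}]\geq1$.

Let $\dd\widetilde\P=e^{\ell_\theta}\dd\P^\delta$. By (L2), this is a probability under which $N^j$ has intensity $\theta\lambda^j$. Set $F=Me^{\Lambda-\ell_\theta}$, so that $\widetilde\E[F]\leq1$ and $\log M-\ell_m=\log F+B$. Using \eqref{eq:gain}, and then $e^{-x}\geq1-x$ and $\log F\leq F-1$, we obtain
\[
\E^\delta\big[e^{-\eta(X-x^\star)}\big]=\widetilde\E\Big[\exp\Big(-\frac\eta\gamma\big(\log F+B+\gamma\beta J\big)\Big)\Big]\geq1-\frac\eta\gamma\,\widetilde\E\big[B+\gamma\beta J\big].
\]
The integrands in $B$ and $J$ are bounded, so we may replace $\dd N^j$ by $\theta\lambda^j\dd t$:
\[
\widetilde\E\big[B+\gamma\beta J\big]=\widetilde\E\Big[\sum_j\int_0^T\Big((1-\chi^j_t)\psi_0-\gamma\beta\,\psi(D^j_t)\Big)\theta\lambda^j_t\,\dd t\Big].
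\]
Where $\chi^j=1$, the integrand is non-positive because $\psi\geq0$. Where $\chi^j=0$, Assumption \ref{ass:bound} gives $|D^j|\geq1+\psi_0/(\gamma\beta)$, and the integrand is non-positive because $\psi(x)\geq|x|-1$. The bound follows.

\medskip\noindent\textbf{Step 3: The bound is attained.} For $Z=Z^\star$ we have $\hat\delta(Z)=\delta^\star$, $Z^j+\delta^{\star j}=d$ and $\gamma\zeta=\kappa\Qc$. Thus $J=0$, and $\log M=\ell_m$ by \eqref{eq:agent}. Then \eqref{eq:gain} reads $e^{-\eta(X-x^\star)}=e^{\ell_\theta}$, whose expectation is one by (L2).

Finally, $Y^{Z^\star}-\hat Y_0$ is a sum of integrals of bounded processes against $\dd N^j$, $\dd S$ and $\dd t$. It has exponential moments of every order, uniformly in $t$ and $\delta$, so $Z^\star\in\Zc$. \qed

\subsection{Proof of Theorem \ref{thm:all}}

We have just seen that $\xi^\star$ is admissible. For this contract, \eqref{eq:agent} and (L2) give $\E^\delta[M]\geq1$ for all $\delta\in\Ac$, with equality at $\delta^\star$. Hence $\delta^\star$ is a best response and $V_{\rm MM}(\xi^\star)=R$.

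Now let $\xi$ be admissible and accepted, and let $\delta$ be a best response. By Step 2 above, it suffices to prove \eqref{eq:key}. Acceptance means that $\E^\delta[M]\leq1$. Admissibility and H\"older's inequality give $M\in L^p(\P^\delta)$ for some $p>1$. Let $\widehat\P$ have density $M/\E^\delta[M]$ with respect to $\P^\delta$.

Fix $j$ and $n\geq1$, and let $v$ be a bounded predictable process that vanishes where $|\delta^j|>\delta_\infty-1/n$. For small $|\varepsilon|$, the market maker can replace $\delta^j$ by $\delta^j+\varepsilon v$. This adds $\varepsilon\int_0^Tv\,\dd N^j$ to his gain and multiplies $\lambda^j$ by $e^{-\varepsilon bv}$. His utility is therefore multiplied by
\[
\widehat\E\Big[\exp\Big(-\varepsilon(b+\gamma)\int_0^Tv_t\,\dd N^j_t-\int_0^T\big(e^{-\varepsilon bv_t}-1\big)\lambda^j_t\,\dd t\Big)\Big].
\]
Since the utility is negative, this factor is minimal at $\varepsilon=0$. We may differentiate under the expectation, because $M\in L^p$ and $N^j_T$ has all exponential moments. This gives
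\[
\widehat\E\int_0^Tv_t\,\dd N^j_t=m\,\widehat\E\int_0^Tv_t\lambda^j_t\,\dd t .
\]
Letting $n\to\infty$, we conclude that $\int\chi^j(\dd N^j-m\lambda^j\dd t)$ is a $\widehat\P$-martingale. Now $e^\Lambda$ is the terminal value of the stochastic exponential of
\[
\Big(\frac\theta m-1\Big)\sum_j\int\chi^j(\dd N^j-m\lambda^j\dd t),
\]
and this exponential is a positive $\widehat\P$-local martingale. Thus $\E^\delta[Me^\Lambda]=\E^\delta[M]\,\widehat\E[e^\Lambda]\leq1$. \qed

\subsection{Proof of Remark \ref{rem:corrections}(iii)}\label{app:margin}

This example is not used in the proofs above. Take $\bar q\geq1$, $\omega=0$ and $c_j=0$. Then $m<\theta<1$ and $s_j=g>0$. Define
\[
G(r,x)=\theta\Big(\frac mr\Big)^{\eta/\gamma}e^{-\eta\beta x}-\theta+\frac\eta\gamma(r-m)+\eta\beta\theta(e^x-1).
\]
We have $G(m,0)=0$ and $\partial_rG(m,0)=\frac\eta\gamma(1-\theta/m)<0$. So there are $r>m$ and $x_0>0$, independent of $T$, such that $G(r,x)<0$ for $|x|\leq x_0$.

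Let $\delta_\infty=g+x_0/(2b)$. By Lemma \ref{lem:linear}, $\delta^{\star j}\to g$ uniformly on $|q|\leq\bar q+1$ as $T\to0$. For small $T$ we therefore have $\|\delta^\star\|<\delta_\infty$ and $0<b(\delta_\infty-\delta^{\star j})\leq x_0$. Step 3 of Appendix \ref{app:main} still applies, so $Z^\star$ yields $-e^{-\eta x^\star}$.

Consider instead $Z^j=-\delta_\infty-\gamma^{-1}\log r$ and $Z^{C^k}=Z^{\star C^k}$. Then $Z\in\Zc$, the response is $\delta^j=\delta_\infty$, and $\log M=\ell_r$. With $\tilde r^j=\theta(m/r)^{\eta/\gamma}e^{-\eta\beta D^j}$, identity \eqref{eq:gain} becomes
\[
-\eta(X-x^\star)=\ell^\delta(-\kappa\Qc_-,\tilde r)+\sum_j\int_0^TG(r,D^j_t)\lambda^j_t\,\dd t .
\]
The last term is strictly negative, since some intensity is positive at every time. By (L2), $\E^\delta[e^{-\eta(X-x^\star)}]<1$, so $Z$ does strictly better than $Z^\star$. \qed

\end{document}
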